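\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\mathrm{Cov}}

\title{Mixing of Markov chains in random environments\\ beyond geometric drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

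\begin{document}
\maketitle

\begin{abstract}
Lovas and Truquet bounded the strong mixing coefficients of a Markov chain in a random environment under a geometric drift condition and a non-uniform minorization condition. We keep the minorization and replace the drift by tightness. Strong mixing then always passes from the environment to the chain. A polynomial or stretched exponential rate passes without loss if and only if the probability of spending less than some fixed positive fraction of the time in some sublevel set decays at that rate. Our general bound implies the theorem of Lovas and Truquet. We then determine the exact worst-case mixing rate under a polynomial drift condition whose random coefficient may be unbounded and may change sign. It is the slower of two powers, with an unavoidable logarithm when they coincide. We apply this to stochastic gradient Langevin dynamics under weak dissipativity.
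\end{abstract}

\section{Introduction}

A Markov chain in a random environment (MCRE) is a process $(X_t)$ whose transition kernel $Q(Y_t)$ is selected by an exogenous process $(Y_t)$. Autoregressions with covariates, queues with dependent arrivals and learning algorithms fed by a data stream are of this type. Many limit theorems become available once the pair $(X,Y)$ is known to be strongly mixing at a given rate. A basic question is therefore when the pair inherits the mixing rate of $Y$.

This question was studied under a Doeblin condition in \cite{Tr23}, and under drift and uniform minorization conditions in \cite{Lo}. The closest work to ours is that of Lovas and Truquet \cite{LT}, who allow non-stationary environments and non-uniform minorization. They assume a geometric drift $Q(y)V\le\gamma(y)V+K(y)$ whose expected products of coefficients are summable, with tail sums $r_i$. Their main result \cite[Theorem 2.8, Corollary 2.9]{LT} bounds a non-coupling probability $b(n)$, and the mixing coefficient $\alpha^{X,Y}(n)$, by
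\begin{equation}\label{eq:LT}
c\inf_{1\le i\le q\le n}\left\{r_i+\kappa^{n/q}+\alpha^Y(q+1-i)\right\},\qquad \kappa\in(0,1).
\end{equation}
At best, this turns the rate $n^{-a}$ into $n^{-a}\log^a n$, and $\exp(-n^\varrho)$ into $\exp(-cn^{\varrho/(1+\varrho)})$. For bounded perturbations of contractions in stationary environments, Lovas, R\'asonyi and Truquet \cite{LRT} preserve the exponent $\varrho$ and come within logarithms of geometric rates. Effective quenched rates under a random Doeblin condition are given in \cite{Ha}. All these conditions are sufficient ones, and all are of geometric type. Without any drift, Gerencs\'er and R\'asonyi \cite{GR} showed that tightness and minorization on an increasing family of sets give convergence in total variation in a stationary environment. We take the idea of working under tightness from them.

We improve the theorem of \cite{LT} in two ways. First, Theorem \ref{thm:main} replaces the drift by a condition on occupation times. It contains \eqref{eq:LT}, and it gives a necessary and sufficient condition for a polynomial or stretched exponential rate to be inherited. For homogeneous chains, polynomial mixing is characterized by return times \cite{Bo}. We show that return times are not enough in a random environment, whereas any positive density of returns is.

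Second, Theorems \ref{thm:drift} and \ref{thm:sharp} find the exact worst-case rate under a random version of the polynomial drift condition of \cite{JR,DFMS}. The restoring force may be bounded, it need only point inwards on average, and the jumps need only have a moment of order $p>1$. For a bounded drift coefficient and $\alpha^Y(n)=O(n^{-a})$, the rate is $n^{-\min(a,p-1)}$ if $a\ne p-1$, and $n^{-a}\log n$ if $a=p-1$.

Section \ref{sec:main} states the results, and Section \ref{sec:sgld} treats Langevin dynamics. The proofs are in Appendices \ref{ap:main}--\ref{ap:ex}. The deviation inequalities they use are collected in Appendix \ref{ap:annex}.

\bigskip\noindent
{\bf Notations and conventions.} Time intervals are intervals of integers. We write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. The constants $C,c>0$ may change from line to line. For a process $\xi$, let $\F^\xi_{s,t}=\sigma(\xi_u:s\le u\le t)$ and
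\[
\alpha^\xi(n)=\sup_j\sup\left\{|\cov(\ind_A,\ind_B)|:A\in\F^\xi_{-\infty,j},\ B\in\F^\xi_{j+n,\infty}\right\}.
\]
The supremum is unchanged if the indicators are replaced by $[0,1]$-valued variables.

\section{Main results}\label{sec:main}

Let $\X,\Y$ be Polish spaces and $Q(y,x,\cdot)$ a probability kernel from $\Y\times\X$ to $\X$. Let $I$ be $\Z$ or a half-line $[j_0,\infty)$. The process $(X_t)_{t\in I}$ is an MCRE in the environment $Y=(Y_t)_{t\in I}$ if
\[
\P(X_{t+1}\in B\mid (X_u)_{u\le t},Y)=Q(Y_t,X_t,B).
\]
We always suppose that the conditional law $\pi_t$ of $X_t$ given $Y$ is $\F^Y_{-\infty,t}$-measurable. This holds in both settings of \cite{LT}: when $I=\N$ and $X_0$ is independent of $Y$, and for the stationary solution of \cite{Tr21}.

\subsection{Transition of mixing properties}

Fix a measurable function $V:\X\to[0,\infty)$.

\begin{assumption}\label{as:main}\leavevmode
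\begin{itemize}
\item[\bf A0] $\lim_{R\to\infty}\sup_t\P(V(X_t)>R)=0$.
\item[\bf A2] For every $R>0$ there are a probability kernel $\kappa_R$ and a measurable $\beta(R,\cdot):\Y\to[0,1)$ such that
\[
Q(y,x,\cdot)\ge(1-\beta(R,y))\kappa_R(y,\cdot)\ \text{ if }V(x)\le R,\qquad
\lim_{\delta\downarrow0}\sup_t\P(\beta(R,Y_t)>1-\delta)=0.
\]
\end{itemize}
\end{assumption}

Condition A2 is that of \cite{LT}. In place of A0, they assume the following, with $K\ge1$ and $K(Y_{-1}):=1$.
\begin{itemize}
\item[\bf A1] $Q(y)V\le\gamma(y)V+K(y)$ and $r_0<\infty$, where $r_i=\sum_{\ell\ge i}d_\ell$ and
\[
d_0=\sup_{t\ge0}\E[K(Y_t)+\gamma(Y_t)],\qquad d_\ell=\sup_{t\ge-1}\E[K(Y_t)\gamma(Y_{t+1})\cdots\gamma(Y_{t+\ell})].
\]
\end{itemize}

For $R>0$ and $\delta\in(0,1)$, put
\[
\cV_R=\{(x,y):V(x)\le R\},\qquad \cC(R,\delta)=\{(x,y)\in\cV_R:\beta(R,y)\le1-\delta\}.
\]
We call the sets $\cC(R,\delta)$ \emph{small}. For $\cD\subset\X\times\Y$ and $\theta\in(0,1)$, define
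\[
\omega(\cD,\theta,n)=\sup_{j\in I}\P\Big(\sum_{t=j}^{j+n-1}\ind_\cD(X_t,Y_t)<\theta n\Big).
\]

Given a small set $\cC=\cC(R,\delta)$, the usual splitting construction \cite{Nu} provides a measurable map $f:\X\times\Y\times[0,1]\to\X$ with two properties. If $\eps$ is uniform on $[0,1]$, then $f(x,y,\eps)$ has law $Q(y,x,\cdot)$. If moreover $(x,y)\in\cC$, then on $\{\eps\le\delta\}$ this variable does not depend on $x$ and has conditional law $\kappa_R(y,\cdot)$. With i.i.d.\ uniform variables $\eps_t$, independent of $(X,Y)$, set
\[
Z^x_{j,j}=x,\qquad Z^x_{j,t+1}=f(Z^x_{j,t},Y_t,\eps_{t+1}),\qquad
b(n)=\sup_j\P\big(Z^{X_j}_{j,j+n}\ne Z^{x_0}_{j,j+n}\big),
\]
where $x_0\in\X$ is fixed. We write A0$^*$ and $\omega^*$ when the suprema in A0 and $\omega$ are taken over $X$ and over all the restarted chains $(Z^{x_0}_{j,t})_{t\ge j}$.

A \emph{rate} is a non-increasing function $\psi:[0,\infty)\to(0,1]$ which, for large $x$, equals either $x^{-a}\log^mx$ with $a>0$, $m\ge0$, or $\exp(-x^\varrho)$ with $0<\varrho<1$. We write $u\preceq\psi$ if $u(n)\le C\psi(cn)$ for some $C,c>0$ and all $n\ge1$. For rates of the first kind, this just means $u=O(\psi)$.

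\begin{theorem}\label{thm:main}
Let Assumption \ref{as:main} hold.
\begin{enumerate}
\item If $Y$ is $\alpha$-mixing, then so is $(X,Y)$.
\item For every small set $\cC=\cC(R,\delta)$ and every $n\ge1$,
\begin{align*}
\alpha^{X,Y}(3n)&\le\alpha^Y(n)+33\,\delta^{-1}\omega(\cC,\tfrac34,n)+2(1-\delta)^{n/4},\\
b(n)&\le2\omega^*(\cC,\tfrac34,n)+(1-\delta)^{n/2}.
\end{align*}
\item For every rate $\psi$, the following are equivalent:
\begin{itemize}
\item[(a)] $\alpha^{X,Y}\preceq\psi$;
\item[(b)] $\alpha^Y\preceq\psi$, and for every $\theta\in(0,1)$ there is a small set $\cC$ with $\omega(\cC,\theta,\cdot)\preceq\psi$;
\item[(c)] $\alpha^Y\preceq\psi$, and $\omega(\cV_R,\theta,\cdot)\preceq\psi$ for some $R>0$ and some $\theta\in(0,1)$.
\end{itemize}
If A0$^*$ holds and (c) holds with $\omega^*$, then also $b\preceq\psi$ for a suitable $f$.
\end{enumerate}
\end{theorem}

By the next proposition, point 2 implies Theorem 2.8 and Corollary 2.9 of \cite{LT}.

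\begin{proposition}\label{prop:LT}
Let $I=\N$, let $X_0$ be independent of $Y$ with $\E V(X_0)<\infty$, and assume A1 and A2. Then A0$^*$ holds, and for some small set $\cC$ the quantity $\omega^*(\cC,\frac34,n)$ has a bound of the form \eqref{eq:LT}.
\end{proposition}

The density $\theta$ in (c) may be arbitrarily small. It cannot be replaced by a single visit, even to a single point.

\begin{proposition}\label{prop:hit}
Let $u_n\to0$. There is a stationary MCRE on $\X=\N$, satisfying Assumption \ref{as:main} with $V(x)=x$, such that $\alpha^Y(2)=0$ and
\[
\P(X_t\ne0\text{ for all }0\le t<n)\le Ce^{-\sqrt n/2},
\]
but $\alpha^{X,Y}(n)\ge u_n$ for infinitely many $n$.
\end{proposition}

\paragraph{Notes}
\begin{enumerate}
\item If $(X,Y)$ is stationary, the two limits in Assumption \ref{as:main} hold automatically. Minorization on the sublevel sets of $V$ is then all that it requires.
\item Point 2 applies to any speed of decay. We do not claim the equivalence in point 3 for geometric rates.
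\end{enumerate}

\subsection{Polynomial drift}

\begin{assumption}\label{as:drift}
Let $I=\N$ and $V=W^p$, where $p>1$ and $W\ge0$. Let $X_0$ be independent of $Y$ with $\E W(X_0)^{p-1}<\infty$. We assume A2 and the following.
\begin{itemize}
\item[\bf B1] There are measurable $g:\Y\to\R$ and $K:\Y\to[0,\infty)$ such that
\[
Q(y)W^p\le(W+g(y))_+^p+K(y),\qquad \sup_t\E g(Y_t)<0,\qquad\sup_t\E K(Y_t)<\infty.
\]
\item[\bf B2] For some $a>0$ and $\sigma\in(2,\infty]$, we have $\alpha^Y(n)=O(n^{-a})$ and $\sup_t\P(|g(Y_t)|>z)=O(z^{-\sigma})$. The value $\sigma=\infty$ means that $g$ is bounded.
\end{itemize}
\end{assumption}

Put $a_*=a(\sigma-1)/(a+\sigma)$, with $a_*=a$ if $\sigma=\infty$. Let $\psi_*$ be a rate such that, for large $x$,
\[
\psi_*(x)=\begin{cases}x^{-\min(a_*,\,p-1)}&\text{if }a_*\ne p-1,\\ x^{1-p}\log x&\text{if }a_*=p-1.\end{cases}
\]

\begin{theorem}\label{thm:drift}
Under Assumption \ref{as:drift}, we have $\sup_t\P(W(X_t)\ge x)=O(\psi_*(x))$ and, for a suitable $f$,
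\[
\alpha^{X,Y}(n)+b(n)=O(\psi_*(n)).
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
For all $p>1$, $a>0$ and $\sigma\in(2,\infty]$, there is an MCRE satisfying Assumption \ref{as:drift} with $\alpha^X(n)\ge c\psi_*(n)$ for all large $n$.
\end{theorem}

\paragraph{Notes}
\begin{enumerate}
\item By convexity, the drift inequality in B1 follows from $Q(y)V\le V+pg(y)V^{1-1/p}+K(y)$. For constant coefficients, this is the polynomial drift of \cite{JR}.
\item The theorem also covers the drift $Q(y)V\le\gamma(y)V+K(y)$ when the coefficients have only logarithmic moments, so that A1 may fail for every power of $V$. Take $W=\log(e^p+V)$, which has the same sublevel sets as $V$. The map $v\mapsto\log^p(e^p+v)$ is concave, and $u+v\le\max\{(1+\eta)u,(1+1/\eta)v\}$ for $u,v\ge0$ and $\eta>0$. Hence
\[
Q(y)W^p\le\big(W+\log[(1+\eta)\gamma(y)]\big)_+^p+\log^p\big[(1+1/\eta)(e^p+K(y))\big].
\]
Thus B1 holds if $\sup_t\E\log\gamma(Y_t)<0$ and $\sup_t\E\log^p(1+K(Y_t))<\infty$.
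\item If $Y$ is stationary, the law of $Z^{x_0}_{j,j+n}$ does not depend on $j$. So the laws of $X_m$ and $X_n$ are within $2b(n)$ of each other for $m\ge n$, and they converge in total variation at the rate $\psi_*$.
\item The examples in Theorem \ref{thm:sharp} use non-stationary environments, as \cite{LT} allows. The logarithm appears because, when $a_*=p-1$, unfavourable stretches of the environment contribute equally at every dyadic scale.
\end{enumerate}

\section{Stochastic gradient Langevin algorithm}\label{sec:sgld}

Let $(\xi_t)$ be i.i.d.\ standard Gaussian vectors in $\R^d$, independent of $Y$. For $\lambda,\varsigma>0$ and a deterministic $X_0$, consider
\[
X_{t+1}=X_t-\lambda H(X_t,Y_t)+\varsigma\,\xi_{t+1}.
\]
In \cite[Section 4]{LT}, $\langle x,H(x,y)\rangle$ must grow quadratically in $|x|$ on average. This excludes Lipschitz objectives. We assume instead that, for measurable $\Delta$ and $v,w\ge0$,
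\[
|H(x,y)|\le v(y),\qquad\langle x,H(x,y)\rangle\ge\Delta(y)|x|-w(y).
\]

\begin{proposition}
Let $p\ge2$ and $L=1+v^2+w$. Suppose that $\sup_t\E L(Y_t)^{p-1}<\infty$, that $\inf_t\E\Delta(Y_t)>0$, and that B2 holds with $\Delta$ in place of $g$. Then $\alpha^{X,Y}(n)=O(\psi_*(n))$ for every step size $\lambda>0$.
\end{proposition}

\begin{proof}
Take $W(x)=|x|$. Taylor's formula gives
\[
|x+z|^p\le|x|^p+p|x|^{p-2}\langle x,z\rangle+C(|x|^{p-2}|z|^2+|z|^p).
\]
By Young's inequality, for every $\eta>0$,
\[
Q(y)W^p\le W^p-p\lambda\Delta W^{p-1}+C(LW^{p-2}+L^{p/2})\le W^p+p(\eta-\lambda\Delta)W^{p-1}+C_\eta L^{p-1}.
\]
So B1 holds with $g=\eta-\lambda\Delta$ and $\eta$ small. For $|x|^p\le R$, the transition density is bounded below on the unit ball by a positive decreasing function of $v(y)$. As the variables $v(Y_t)$ are tight, A2 holds. Theorem \ref{thm:drift} now applies.
\end{proof}

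\paragraph{Example: online logistic regression.}
Let $y=(q,z)\in\{0,1\}\times\R^d$. Replace the quadratic penalty of \cite{LT} by $c\sqrt{1+|x|^2}$, with any $c>0$. Then
\[
H(x,y)=\Big(\frac1{1+e^{-\langle x,z\rangle}}-q\Big)z+\frac{cx}{\sqrt{1+|x|^2}},
\]
and we may take $v=|z|+c$, $\Delta=c$ and $w=1+c$. If the features have bounded moments of some order greater than $2\max(a,1)$, the iterates inherit the mixing rate $n^{-a}$ of the data.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

We need to approximate the conditional law of the chain by a measure that depends only on the recent environment. Without a drift condition, a chain restarted from a fixed point is not under control. We therefore restart from the minorizing measure at every time of a block, and keep the tightest large cluster of the resulting laws. Selection rules of this kind are familiar from robust estimation \cite{NY}. This bounds mixing coefficients by occupation probabilities. Deviation inequalities give a bound in the other direction, and an induction on scales combines the two.

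\subsection{Basic lemmas and notations}

Write $P_{s,t}=Q(Y_s)\cdots Q(Y_{t-1})$ and $\P^Y=\P(\cdot\mid Y)$. Let $e(\cD)=\sup_t\P((X_t,Y_t)\notin\cD)$. By Assumption \ref{as:main}, $e(\cC(R,\delta))$ can be made arbitrarily small by taking $R$ large and then $\delta$ small. Markov's inequality gives
\begin{equation}\label{eq:markov}
\omega(\cD,\theta,n)\le e(\cD)/(1-\theta).
\end{equation}

\begin{lemma}\label{lem:two}
Let $f$ be associated with $\cC=\cC(R,\delta)$. Let $w_s(x)$ be the $\P^Y$-probability that $(Z^x_{s,t},Y_t)\in\cC$ for fewer than $3q/4$ times $t\in[s,s+q)$. Then
\[
\P^Y\big(Z^x_{s,s+q}\ne Z^{x'}_{s,s+q}\big)\le w_s(x)+w_s(x')+(1-\delta)^{q/2}.
\]
\end{lemma}

\begin{proof}
If both chains make at least $3q/4$ visits, at least $q/2$ of these are simultaneous. At a simultaneous visit at time $t$, the chains merge if $\eps_{t+1}\le\delta$, and $\eps_{t+1}$ is independent of the past. So the probability that $m$ simultaneous visits occur and the first $m$ all fail is at most $(1-\delta)^m$.
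\end{proof}

Every rate $\psi$ decays more slowly than any exponential, and has the following properties.
\begin{itemize}
\item[(R1)] $\sup_{x\ge1}\psi(Lx)/\psi(x)\to0$ as $L\to\infty$.
\item[(R2)] For every $c>0$ there is an integer $k\ge1$ with $\psi(cx)^k=o(\psi(6kx))$ as $x\to\infty$.
\item[(R3)] For every $\eta>0$ there are $C,c>0$ such that any $[0,1]$-valued sequence with $\alpha^\xi(m)\le\psi(m-1)$ for $m\ge2$ satisfies $\P(\sum_{i=1}^n(\xi_i-\E\xi_i)\ge\eta n)\le C\psi(cn)$ for all $n$.
\end{itemize}
Property (R1) is elementary. In (R2), take $k=2$ for rates of the first kind, and any $k$ with $kc^\varrho>(6k)^\varrho$ for the second. Property (R3) is derived in Appendix \ref{ap:annex}.

\begin{lemma}\label{lem:occ}
For every rate $\psi$ and $\eta\in(0,1/3)$ there are $C_1,c_1>0$ with the following property. If $1\le L\le q$ are integers, $e(\cD)\le\eta$, and $\alpha^{X,Y}(mL)\le\psi(m)$ for all integers $1\le m\le q/L$, then
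\[
\omega(\cD,1-3\eta,q)\le C_1\psi(c_1q/L).
\]
\end{lemma}

\begin{proof}
Let $N=\lfloor q/L\rfloor\ge q/(2L)$. By enlarging $C_1$, we may suppose $N\ge1/\eta$. Cut a window of length $q$ into $N$ blocks of length $L$ and a remainder. Let $\xi_i$ be the fraction of the $i$th block spent outside $\cD$, with $\xi_i=0$ for $i>N$. Then $\E\xi_i\le\eta$, and $\alpha^\xi(m)\le\psi(m-1)$ for all $m\ge2$. If more than $3\eta q$ times are spent outside $\cD$, then $\sum_{i\le N}\xi_i\ge3\eta N-1\ge2\eta N$. Apply (R3).
\end{proof}

\subsection{Coupling with a cluster of restarted chains}

Fix $\cC=\cC(R,\delta)$ and $\zeta\in(0,1)$. For $s\in I$, $q\ge1$ and $u\in[s,s+q)$, put
\[
\nu_u=\kappa_R(Y_u,\cdot)P_{u+1,s+2q}.
\]
Call $\cU\subset[s,s+q)$ \emph{admissible} if $|\cU|\ge\zeta q$ and $\beta(R,Y_u)\le1-\delta$ for all $u\in\cU$. Define
\[
\Lambda_{s,q}=\min_{\cU\text{ admissible}}\ \max_{u,v\in\cU}\|\nu_u-\nu_v\|,\qquad\lambda(q)=\sup_s\E\Lambda_{s,q},
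\]
with $\Lambda_{s,q}=1$ if no set is admissible. Note that $\Lambda_{s,q}$ is $\F^Y_{s,s+2q-1}$-measurable.

\begin{lemma}\label{lem:glue}
If $\theta+\zeta>1$, then for all $k,q\ge1$,
\[
\alpha^{X,Y}(3kq)\le\lambda(q)^k+k\left[\alpha^Y(q)+\omega(\cV_R,\theta,q)+(1-\delta)^{(\theta+\zeta-1)q}\right].
\]
\end{lemma}

\begin{proof}
Put $E=\omega(\cV_R,\theta,q)+(1-\delta)^{(\theta+\zeta-1)q}$. We first construct $\F^Y_{s,s+2q-1}$-measurable Markov kernels $\tilde P_s$ such that
\begin{equation}\label{eq:tilde}
\sup_{x,x'}\|\tilde P_s(x,\cdot)-\tilde P_s(x',\cdot)\|\le\Lambda_{s,q},\qquad
\E\|P_{s,s+2q}(X_s,\cdot)-\tilde P_s(X_s,\cdot)\|\le E.
\end{equation}
If no set is admissible, take $\tilde P_s=P_{s,s+2q}$. Otherwise let $\cU$ be the first minimizing set in a fixed order. Let $\tau_x$ be the first $u\in\cU$ with $V(Z^x_{s,u})\le R$ and $\eps_{u+1}\le\delta$, and $\tau_x=\infty$ if there is none. Then
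\[
P_{s,s+2q}(x,\cdot)=\sum_{u\in\cU}\P^Y(\tau_x=u)\,\nu_u+\P^Y(\tau_x=\infty,\ Z^x_{s,s+2q}\in\cdot).
\]
Define $\tilde P_s(x,\cdot)$ by replacing the last term with $\P^Y(\tau_x=\infty)\nu_{\min\cU}$. This is a mixture of the measures $\nu_u$, $u\in\cU$, which proves the first inequality in \eqref{eq:tilde}.

The two kernels differ at $x$ by at most $\P^Y(\tau_x=\infty)$. If the chain visits $\{V\le R\}$ at least $\theta q$ times in $[s,s+q)$, then at least $(\theta+\zeta-1)q$ of these visits fall in $\cU$. Each of them succeeds with conditional probability $\delta$. Arguing as in Lemma \ref{lem:two} and integrating, we get the second inequality.

Now fix $j\in I$. Put $s_i=j+(3i-2)q$ for $1\le i\le k$, and $t=j+3kq$. Let
\[
\tilde P=\tilde P_{s_1}P_{s_1+2q,s_2}\tilde P_{s_2}\cdots P_{s_{k-1}+2q,s_k}\tilde P_{s_k},\qquad\mu=\tilde P(x_0,\cdot).
\]
Write $P_{s_1,t}-\tilde P$ as a telescoping sum whose $i$th term has the original kernels before block $i$ and the modified ones after it. By \eqref{eq:tilde}, $\E\|P_{s_1,t}(X_{s_1},\cdot)-\tilde P(X_{s_1},\cdot)\|\le kE$. Dobrushin's contraction coefficient is submultiplicative, so $\|\tilde P(x,\cdot)-\mu\|\le\prod_i\Lambda_{s_i,q}$ for all $x$. The factors lie in $[0,1]$ and depend on blocks at distance at least $q$. Therefore
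\begin{equation}\label{eq:local}
\E\|P_{s_1,t}(X_{s_1},\cdot)-\mu\|\le kE+\lambda(q)^k+(k-1)\alpha^Y(q).
\end{equation}

Let $A\in\F^{X,Y}_{-\infty,j}$ and $B\in\F^{X,Y}_{t,\infty}$. By the Markov property, $\P(B\mid(X_u)_{u\le t},Y)=\varphi(X_t)$, where $\varphi:\X\to[0,1]$ depends only on $(Y_u)_{u\ge t}$. Thus
\[
\cov(\ind_A,\ind_B)=\E\big[(\ind_A-\P(A))\,P_{s_1,t}\varphi(X_{s_1})\big].
\]
Replacing $P_{s_1,t}\varphi(X_{s_1})$ by $\mu(\varphi)$ costs at most \eqref{eq:local}, and leaves $\cov(\P^Y(A),\mu(\varphi))$. The variable $\mu(\varphi)$ is $\F^Y_{j+q,\infty}$-measurable. The variable $\P^Y(A)$ is $\F^Y_{-\infty,j}$-measurable: this follows from our standing assumption on $(\pi_u)$ for cylinder events, and then by a monotone class argument. So the last covariance is at most $\alpha^Y(q)$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:cluster}
If $\zeta<\theta'<1$ and $\cC'=\cC(R',\delta')$ is any small set, then
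\[
\lambda(q)\le\frac4{\theta'-\zeta}\left[\omega(\cC,\theta',q)+\delta^{-1}\omega(\cC',\tfrac34,q)\right]+(1-\delta')^{q/2}.
\]
\end{lemma}

\begin{proof}
Put $\eta=(\theta'-\zeta)/2$, $p_u=\P^Y((X_u,Y_u)\in\cC)$ and $\cU=\{u\in[s,s+q):p_u\ge\eta\}$. This set may depend on the remote past, but we only use it as a competitor in the minimum defining $\Lambda_{s,q}$.

Let $\bar w$ be the $\P^Y$-probability of fewer than $\theta'q$ visits to $\cC$ in $[s,s+q)$. Then
\[
|\cU|+\eta q\ge\sum_up_u\ge(\theta'-\bar w)q.
\]
Also, $p_u>0$ implies $\beta(R,Y_u)\le1-\delta$. Hence $\cU$ is admissible unless $\bar w>\eta$, an event of probability at most $\omega(\cC,\theta',q)/\eta$.

For $u\in\cU$, minorization gives $\pi_{u+1}\ge\eta\delta\,\kappa_R(Y_u,\cdot)$. Consequently $\kappa_R(Y_u,\cdot)P_{u+1,s+q}\le\pi_{s+q}/(\eta\delta)$. Apply Lemma \ref{lem:two} to $\cC'$ on $[s+q,s+2q)$, and integrate over the two starting points. For all $u,v\in\cU$ this yields
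\[
\|\nu_u-\nu_v\|\le\frac2{\eta\delta}\,\pi_{s+q}(w_{s+q})+(1-\delta')^{q/2}.
\]
Since $\E\,\pi_{s+q}(w_{s+q})\le\omega(\cC',\frac34,q)$, the lemma follows.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm:main}}

\emph{Points 1 and 2.} Take $k=1$, $\zeta=1/2$ and $\theta=\theta'=3/4$ in Lemmas \ref{lem:glue} and \ref{lem:cluster}. As $\cC\subset\cV_R$, we obtain
\[
\alpha^{X,Y}(3q)\le\alpha^Y(q)+17\,\omega(\cC,\tfrac34,q)+16\,\delta^{-1}\omega(\cC',\tfrac34,q)+(1-\delta)^{q/4}+(1-\delta')^{q/2}.
\]
By \eqref{eq:markov}, choosing first $\cC$ and then $\cC'$ makes both $\omega$-terms arbitrarily small, uniformly in $q$. Letting $q\to\infty$ proves point 1. The choice $\cC'=\cC$ gives the first bound of point 2. The second follows by integrating Lemma \ref{lem:two}.

\smallskip
\emph{(a)$\Rightarrow$(b)$\Rightarrow$(c).} We have $\alpha^Y\le\alpha^{X,Y}$. By (a) and (R1), there is $L$ with $\alpha^{X,Y}(mL)\le\psi(m)$ for all $m\ge1$. Lemma \ref{lem:occ} with $\eta=(1-\theta)/3$ gives (b). Then (c) follows from $\cC(R,\delta)\subset\cV_R$.

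\smallskip
\emph{(c)$\Rightarrow$(a).} Put $\zeta=1-\theta/2$, $\theta'=1-\theta/4$ and $\eta=\theta/12$. Condition (c) persists when $R$ increases, so we may take $\cC=\cC'=\cC(R,\delta)$ with $e(\cC)\le\eta$. The bracket in Lemma \ref{lem:glue} is then at most $C_0\psi(c_0q)$ for some $C_0,c_0>0$. We show that, for a suitable integer $L$,
\begin{equation}\label{eq:ind}
\alpha^{X,Y}(mL)\le\psi(m)\qquad\text{for all }m\ge1,
\end{equation}
which implies (a).

Suppose that this inequality holds for $m\le N$. Since $\theta'=1-3\eta\ge3/4$, Lemmas \ref{lem:occ} and \ref{lem:cluster} give $\lambda(NL)\le C_2\psi(c_1N)$. Here $C_2$ and $c_1$ depend on neither $N$ nor $L$. By Lemma \ref{lem:glue},
\begin{equation}\label{eq:step}
\alpha^{X,Y}(3kNL)\le C_2^k\psi(c_1N)^k+kC_0\psi(c_0NL).
\end{equation}
By (R2), choose $k$ and $N_0$ so that the first term is at most $\psi(6kN)/2$ for all $N\ge N_0$. By (R1), for large $L$ the second term is at most $\psi(6kN)/2$ for all $N\ge1$. By point 1, for large $L$ we also have $\alpha^{X,Y}(L)\le\psi(3kN_0)$. Fix such an $L$.

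Then \eqref{eq:ind} holds for $m\le3kN_0$ by monotonicity. For larger $m$, put $N=\lfloor m/(3k)\rfloor$, so that $N_0\le N<m$ and $3kN\le m\le6kN$. The induction hypothesis and \eqref{eq:step} give $\alpha^{X,Y}(mL)\le\psi(6kN)\le\psi(m)$. This proves \eqref{eq:ind}.

\smallskip
\emph{The bound on $b$.} All the choices above, including those in point 1, depend on the chain only through the bounds in A0 and (c). Under the starred hypotheses, they can thus be made simultaneously for $X$ and all restarted chains. Hence (b) holds with $\omega^*$, and point 2 gives $b\preceq\psi$. \qed

\subsection{Proof of Proposition \ref{prop:LT}}

Let $Z$ be $X$ or a restarted chain, with initial time $j_0$. Write $\gamma_t=\gamma(Y_t)$ and $K_t=K(Y_t)$. Iterating the drift inequality gives $\E V(Z_t)\le C$, hence A0$^*$. Fix $1\le i\le q\le n$. For $t\ge j_0+i$, put
\[
\Gamma_t=\gamma_{t-i}\cdots\gamma_{t-1},\qquad S_t=\sum_{\ell=0}^{i-1}K_{t-\ell-1}\gamma_{t-\ell}\cdots\gamma_{t-1}.
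\]
With $\G_t=\sigma(Y,(Z_u)_{u\le t})$, the same iteration gives
\[
\E[V(Z_t)\mid\G_{t-i}]\le\Gamma_tV(Z_{t-i})+S_t,\qquad\E S_t\le r_0,\qquad\E[\Gamma_tV(Z_{t-i})]\le Cr_i.
\]
The indicator of $\{(Z_t,Y_t)\notin\cC(R,\delta)\}$ is at most $F_t+J_t+H_t$, where
\[
F_t=\ind_{\{\Gamma_tV(Z_{t-i})>1\}},\quad J_t=\ind_{\{S_t>M\}\cup\{\beta(R,Y_t)>1-\delta\}},\quad H_t=(1-F_t)(1-J_t)\ind_{\{V(Z_t)>R\}}.
\]
Choose $M$, then $R$, then $\delta$, so that $\E J_t\le1/100$ and $\E[H_t\mid\G_{t-i}]\le(1+M)/R\le1/100$.

We may suppose $q+1\le n/32$, as otherwise the bound is trivial for large $c$. From a window of length $n$, remove the first $q+1$ times and at most $q$ final times. What remains is a union of $q+1$ arithmetic progressions of step $q+1$, each with the same number $N\ge n/(4q)$ of terms. If more than $n/4$ times of the window are spent outside $\cC$, then one of $F,J,H$ has average above $1/16$ on this union.

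For $F$, this has probability at most $Cr_i$. For $J$ or $H$, it forces a fraction at least $1/32$ of the progressions to have average above $1/32$. By Markov's inequality, it is enough to treat one progression. For $H$, the Azuma--Hoeffding inequality gives the bound $e^{-cN}$. The indicator $J_t$ is $\F^Y_{t-i,t}$-measurable, so
\[
\E\big|\E[J_t\mid\F^Y_{-\infty,t-q-1}]-\E J_t\big|\le2\alpha^Y(q+1-i).
\]
Apply Markov's inequality to the average of these differences, and the Azuma--Hoeffding inequality to the martingale part, both at level $1/100$. The resulting bound for $J$ is $C\alpha^Y(q+1-i)+e^{-cN}$. \qed

\section{Proof of Theorem \ref{thm:drift}}\label{ap:drift}

We check A0$^*$ and condition (c) of Theorem \ref{thm:main}. The restarted chains satisfy Assumption \ref{as:drift} with common constants, so it suffices to treat $X$. We correct $W$ by two functions of the future environment, which pay in advance for large values of $g$ and $K$. We also add a counter that grows while the chain stays away from the centre.

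Write $W_t=W(X_t)$, $g_t=g(Y_t)$ and $K_t=K(Y_t)$. Replacing $g$ by $g\vee(-M)$ with $M$ large, we may assume that $g\ge-M$ and $\E g_t\le-5h$ for some $h>0$ and all $t$. We will use the elementary inequality
\begin{equation}\label{eq:elem}
1\wedge\frac{(z-h)_+}x\le1\wedge\frac z{x+h},\qquad z\ge0,\ x>0.
\end{equation}

\subsection{Two corrections depending on the environment}

The first correction is a supremum of the type used by Loynes \cite{Loy}:
\[
D_t=\sup_{m\ge0}\sum_{u=t}^{t+m-1}(g_u+4h),\qquad\text{so that}\quad 0\le D_{t+1}\le D_t-g_t-4h.
\]
If $D_t>x\ge1$, then for some $m$ the centred sum of $g_t,\dots,g_{t+m-1}$ exceeds $x+hm$. Let $n_\ell=\lceil2^\ell x\rceil$, and take the least $\ell\ge0$ with $m\le n_\ell$. Then $x+hm\ge cn_\ell$. By \eqref{eq:FN}, $\P(D_t>x)\le C\sum_\ell n_\ell^{-a_*}\le Cx^{-a_*}$. Integrating gives
\begin{equation}\label{eq:D}
1+\E(D_t\wedge x)^{p-1}\le Cx^{p-1}\psi_*(x),\qquad x\ge1.
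\end{equation}

Fix a horizon $N$; no constant will depend on it. The second correction is
\[
A_N=0,\qquad A_t=\big((A_{t+1}^p+K_t)^{1/p}-h\big)_+,\quad 0\le t<N.
\]
We have $A_{t+1}^p+K_t\le(A_t+h)^p$, with equality if $A_t>0$. Hence $phA_t^{p-1}\le A_{t+1}^p-A_t^p+K_t$ in all cases, and
\begin{equation}\label{eq:Asum}
ph\sum_{t=m}^{N-1}A_t^{p-1}\le\sum_{t=m}^{N-1}K_t,\qquad0\le m<N.
\end{equation}
By \eqref{eq:elem}, $(1\wedge\frac{A_t}x)^p\le(1\wedge\frac{A_{t+1}}{x+h})^p+K_tx^{-p}$. Iterating gives, for $x\ge1$,
\begin{equation}\label{eq:Atail}
\Big(1\wedge\frac{A_t}x\Big)^p\le\xi_t(x):=1\wedge\sum_{\ell\ge0}\frac{K_{t+\ell}}{(x+h\ell)^p},\qquad\E\xi_t(x)\le Cx^{1-p}.
\end{equation}

\subsection{The corrected drift inequality}

Let $\G_t=\sigma(Y,X_0,\dots,X_t)$, and let $\|\cdot\|_t$ be the conditional $L^p$ norm given $\G_t$. Put $\phi_t(z)=(z^p+A_t^p)^{1/p}$ for $z\ge0$, and $B_t=\phi_t(W_t)$. By B1,
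\[
\|B_{t+1}\|_t\le\big((W_t+g_t)_+^p+(A_t+h)^p\big)^{1/p}\le\phi_t((W_t+g_t)_+)+h.
\]
The function $\phi_t$ is increasing and $1$-Lipschitz. For a large constant $M'$, its derivative is at least $1-h/M$ on $(M'A_t,\infty)$. Let $\iota_t=\ind_{\{W_t<M+M'A_t\}}$. Then $\phi_t((W_t+g_t)_+)$ is at most
\begin{itemize}
\item $B_t+g_t$, if $g_t\ge0$;
\item $B_t+g_t(1-h/M)\le B_t+g_t+h$, if $g_t<0$ and $\iota_t=0$;
\item $B_t\le B_t+g_t+M$, if $g_t<0$ and $\iota_t=1$.
\end{itemize}
Thus $\|B_{t+1}\|_t\le B_t+g_t+2h+M\iota_t$. Define the counter and the corrected function by
\[
T_0=0,\qquad T_{t+1}=(T_t+h-M\iota_t)_+,\qquad U_t=B_t+D_t+T_t.
\]
Both $D_{t+1}$ and $T_{t+1}$ are $\G_t$-measurable, and $T_{t+1}\le T_t+h-M\iota_t\ind_{\{T_t>M\}}$. Minkowski's inequality gives
\[
\|U_{t+1}\|_t\le U_t-h+M\iota_t\ind_{\{T_t\le M\}}.
\]
When the last term is non-zero, $U_t\le C(1+A_t+D_t)$. By the mean value theorem,
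\begin{equation}\label{eq:U}
\E[U_{t+1}^p\mid\G_t]\le(U_t-h)_+^p+C\big(1+A_t^{p-1}+D_t^{p-1}\big).
\end{equation}

\subsection{Controlling the occupation time}

We use a time-dependent test function, in the spirit of \cite{DFMS}. For $x\ge1$, put $x_t=x+h(N-t)$ and $F_t=(1\wedge\frac{U_t}{x_t})^p$. By \eqref{eq:U} and \eqref{eq:elem},
\[
\E[F_{t+1}\mid\G_t]\le F_t+Cx_t^{-p}\big(1+A_t^{p-1}+(D_t\wedge x_t)^{p-1}\big).
\]
The truncation of $D_t$ is allowed because $F_t=1$ when $D_t>x_t$. The weights $x_t^{-p}$ increase with $t$, so \eqref{eq:Asum} and summation by parts give
\[
ph\sum_{t<N}x_t^{-p}A_t^{p-1}\le\sum_{t<N}x_t^{-p}K_t.
\]
Moreover $U_0\le W_0+A_0+D_0$ and $(1\wedge z)^p\le(1\wedge z)^{p-1}$. So \eqref{eq:D}, \eqref{eq:Atail} and $\E W_0^{p-1}<\infty$ give $\E F_0\le C\psi_*(x)$. Summing over $t$ and using \eqref{eq:D} again, we find
\begin{equation}\label{eq:Utail}
\P(U_N\ge x)\le\E F_N\le C\psi_*(x)+C\sum_{\ell\ge1}\frac{\psi_*(x+h\ell)}{x+h\ell}\le C\psi_*(x).
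\end{equation}
Since $W_N\le U_N$ and $N$ is arbitrary, this proves the tail bound of the theorem, and A0$^*$.

Now take $N=j+n$ and $\theta=h/(4M)$. We have
\[
U_N\ge T_N\ge hn-M\sum_{t=j}^{N-1}\iota_t.
\]
By \eqref{eq:Utail}, $\sum_{t=j}^{N-1}\iota_t\ge2\theta n$ outside an event of probability at most $C\psi_*(n)$.

Choose $\bar x\ge1$ with $\sup_t\E\xi_t(\bar x)\le\theta/2$. Truncating the series in \eqref{eq:Atail} at $\ell=q$ changes $\xi_t(\bar x)$ by $O(q^{1-p})$ in $L^1$. So Lemma \ref{lem:approx} applies with exponent $\min(a,p-1)$. Since $\ind_{\{A_t\ge\bar x\}}\le\xi_t(\bar x)$ and $a\ge a_*$, it gives
\[
\P\Big(\sum_{t=j}^{N-1}\ind_{\{A_t\ge\bar x\}}\ge\theta n\Big)\le C\psi_*(n).
\]
Outside these two events, $W_t\le M+M'\bar x$ for at least $\theta n$ times in $[j,j+n)$. This is condition (c), with $\omega^*$ and $R=(M+M'\bar x)^p$. \qed

\section{The two counterexamples}\label{ap:ex}

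\subsection{Proof of Theorem \ref{thm:sharp}}

\emph{The environment.} Let $(\ell_u)_{u\in\Z}$ be i.i.d.\ non-negative integers with $\P(\ell_u\ge m)=\eta m^{-a-1}$ for $m\ge1$. Say that $u$ \emph{covers} $t$ if $u\le t<u+\ell_u$. Put $Y_t=(G_t,t)$, where
\[
G_t=2\max\{\ell_u^{a/\sigma}:u\text{ covers }t\},
\]
and $G_t=-1$ if $t$ is not covered. The probability that $t$ is covered by some $u$ with $\ell_u\ge m$ is at most $\E[\ell_0\ind_{\{\ell_0\ge m\}}]\le C\eta m^{-a}$. So $G_t$ has the tail required in B2, and $\E(G_t)_+\le C\eta$. Fix $\eta$ so small that $\E G_t<0$ and a given time is covered with probability at most $1/4$.

Deleting all $u\le j$ does not change $(Y_t)_{t\ge j+n}$, unless one of them covers $j+n$. This has probability $O(n^{-a})$, so $\alpha^Y(n)=O(n^{-a})$.

\smallskip
\emph{The chain.} Let $\X=[0,\infty)$, $W(x)=x$ and $X_0=0$. Given $x$ and $y=(g,t)$, put $z=(x+g)_+$. Let $z'=z$ if $g>0$, and $z'=z\vee(t+1)$ otherwise. The chain moves to $z'$ with probability
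\[
\big(1-(x+2)^{-2}\big)(z/z')^p,
\]
and to $0$ otherwise. Then B1 holds with $K=0$. Condition A2 holds because $Q(y,x,\{0\})\ge(x+2)^{-2}$.

If $X_t\ge t\ge2$, then in any environment $X_{t+1}\ge t+1$ with conditional probability at least $(1-t^{-2})(\frac{t-1}{t+1})^p$. The product of these numbers over $[n,4n)$ is bounded below. Hence
\begin{equation}\label{eq:persist}
\P(X_{3n}\ge3n,\ X_{4n}\ge4n)\ge c\,\P(E_n),\qquad E_n=\{X_t\ge t\text{ for some }t\in[n,3n]\}.
\end{equation}

\smallskip
\emph{A lower bound for $\P(E_n)$.} Put $\chi=1+a/\sigma$ and $\zeta_u=(\ell_u^\chi/n)^p\ind_{\{\ell_u^\chi\le n\}}$. For $u\in[n,2n)$, let $O_u$ be the event that no $v\ne u$ covers $u-1$ or $3n-1$. It is independent of $\ell_u$, and $\P(O_u)\ge1/2$. Call $u$ \emph{selected} if $O_u$ occurs and $\zeta_u>0$. In that case $u$ is covered, while $u-1$ and $3n-1$ are not. Let $t_u\le3n-1$ be the first uncovered time after $u$. The intervals $[u,t_u]$, for selected $u$, are disjoint.

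Condition on $(\ell_v)$, and let $u$ be selected. Whatever $X_u$ is, the chain moves upwards at all times of $[u,t_u)$ with probability at least $\prod_{i\ge0}(1-(2i+2)^{-2})\ge1/2$. It then has $X_{t_u}\ge2\ell_u^\chi$. At the next step it reaches $[t_u+1,\infty)$ with probability at least $\frac34(\ell_u^\chi/(3n))^p$. By the Markov property,
\[
\P(E_n)\ge\E\big[1-e^{-c\Sigma}\big]\ge c\,\E\frac\Sigma{1+\Sigma},\qquad\Sigma=\sum_{u=n}^{2n-1}\zeta_u\ind_{O_u}.
\]
Let $\mu=n\E\zeta_0$. Since $a+1=\chi(1+a_*)$,
\[
\mu\asymp n^{1-p}\sum_{1\le m\le n^{1/\chi}}m^{\chi(p-1-a_*)-1}\asymp\psi_*(n).
\]
We have $\E\Sigma\ge\mu/2$ and $\E\Sigma^2\le\E(\sum_u\zeta_u)^2\le\mu+\mu^2$. The Cauchy--Schwarz inequality gives
\[
\E\frac\Sigma{1+\Sigma}\ge\frac{(\E\Sigma)^2}{\E[\Sigma(1+\Sigma)]}\ge c\mu.
\]
So $\P(E_n)\ge c\psi_*(n)$. On the other hand, $\P(X_t\ge t)\le C\psi_*(t)$ by Theorem \ref{thm:drift}. With \eqref{eq:persist}, this yields $\alpha^X(n)\ge c\psi_*(n)-C\psi_*(n)^2$. \qed

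\subsection{Proof of Proposition \ref{prop:hit}}

Let $(m_i)_{i\ge0}$ be the probability vector proportional to $\exp(-2^i)$. Choose positive integers $n_i\uparrow\infty$ with $u_{n_i}\le m_i/4$, and put $e_i=1/(2n_i)$. Let $(S_t)_{t\in\Z}$ be the chain which, from state $i$, stays put with probability $1-e_i$, and otherwise is redrawn from the law $\nu$ proportional to $(m_ke_k)_k$. The law $m$ is invariant, and we take $S$ stationary.

Let $(\xi_t)$ be i.i.d.\ and independent of $S$, with $\P(\xi_t=i)=2^{-i-1}$. Let $\rho_i$ be the permutation of $\N$ that exchanges $0$ and $i$. Put
\[
Y_t=(\xi_t,\xi_{t+1}),\qquad X_t=\rho_{\xi_t}(S_t).
\]
This is a stationary MCRE with $\alpha^Y(2)=0$, and $\pi_t$ is a function of $\xi_t$. For $x\le R$ and $y=(i,i')$, the kernel dominates $\min_{k\le R\vee i}e_k$ times the image of $\nu$ under $\rho_{i'}$. So Assumption \ref{as:main} holds.

We have $X_t=0$ exactly when $\xi_t=S_t$. Conditioning on $S$, the probability of avoiding $0$ for $n$ steps is at most
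\[
n\,\P(2^{S_0}>\sqrt n)+\Big(1-\frac1{2\sqrt n}\Big)^n\le Ce^{-\sqrt n/2}.
\]
Finally, $S_t$ is a function of $(X_t,Y_t)$. Hence, for large $i$,
\[
\alpha^{X,Y}(n_i)\ge\P(S_0=S_{n_i}=i)-m_i^2\ge m_i\big((1-e_i)^{n_i}-m_i\big)\ge m_i/4\ge u_{n_i}.
\]
This completes the proof. \qed

\section{Annex}\label{ap:annex}

We use two published inequalities. Let $(\xi_i)_{i\ge1}$ be centred, and put $S_n^*=\max_{m\le n}|\xi_1+\dots+\xi_m|$.

\begin{proposition}[{\cite[Theorem 6.2]{Rio}}]\label{prop:rio}
Let the $\xi_i$ be square integrable. Put $s_n^2=\sum_{i,j\le n}|\cov(\xi_i,\xi_j)|$ and
\[
\mathsf Q(u)=\sup_i\inf\{z\ge0:\P(|\xi_i|>z)\le u\},\qquad\alpha^{-1}(u)=\min\{m\ge1:2\alpha^\xi(m)\le u\}.
\]
Let $\mathsf H(x)=\inf\{u:\alpha^{-1}(u)\mathsf Q(u)\le x\}$. Then, for $x>0$ and $r\ge1$,
\[
\P(S_n^*\ge4x)\le4\Big(1+\frac{x^2}{rs_n^2}\Big)^{-r/2}+\frac{4n}x\int_0^{\mathsf H(x/r)}\mathsf Q(u)\,du.
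\]
\end{proposition}

\begin{proposition}[{bounded case of \cite[Theorem 1 and Remark 1]{MPR}}]\label{prop:mpr}
Suppose that $|\xi_i|\le1$ and $\alpha^\xi(m)\le\exp(-c_0m^\varrho)$ for $m\ge1$, where $c_0>0$ and $0<\varrho<1$. There is $c=c(c_0,\varrho)>0$ such that, for $n\ge4$ and $x>1$,
\[
\P(S_n^*\ge x)\le ne^{-cx^\varrho}+2e^{-cx^2/n}.
\]
\end{proposition}

As $\alpha^\xi\le1/4$, Proposition \ref{prop:mpr} gives (R3) for stretched exponential rates. For the other rates, use Proposition \ref{prop:rio} with $4x=\eta n$ and a large fixed $r$. We have $s_n^2\le Cn^{2-c}$, so the first term is $O(n^{-cr/2})$. Since $\mathsf Q\le1$, the second is at most $C\alpha^\xi(\lfloor x/r\rfloor)$ for large $n$. This proves (R3).

Suppose next that $\alpha^\xi(m)\le Cm^{-a}$ and $\mathsf Q(u)\le Cu^{-1/\sigma}$, with $\sigma\in(2,\infty]$. Rio's covariance inequality \cite[Theorem 1.1]{Rio} gives $|\cov(\xi_i,\xi_{i+m})|\le Cm^{-a(1-2/\sigma)}$, so again $s_n^2\le Cn^{2-c}$. Also $\mathsf H(x)\le Cx^{-1/(1/a+1/\sigma)}$. The same choice of $x$ and $r$ yields, for each $\eta>0$,
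\begin{equation}\label{eq:FN}
\P(S_n^*\ge\eta n)\le C_\eta n^{-a_*}.
\end{equation}

\begin{lemma}\label{lem:approx}
Let $d>0$ and $\alpha^Y(q)\le Cq^{-d}$. Let the variables $\xi_t$ take values in $[0,1]$. Suppose that for all $q\ge1$ there are $\F^Y_{t,t+q}$-measurable $\xi_t^q\in[0,1]$ with $\E|\xi_t-\xi_t^q|\le Cq^{-d}$. Then, for each $\eta>0$,
\[
\sup_j\P\Big(\sum_{t=j}^{j+n-1}(\xi_t-\E\xi_t)\ge\eta n\Big)=O(n^{-d}).
\]
\end{lemma}

\begin{proof}
Approximating with $q=\lfloor m/2\rfloor$ shows that $|\cov(\xi_t,\xi_{t+m})|\le Cm^{-d}$. So a sum of $q$ consecutive terms has variance at most $Cq^{2-d'}$, where $d'=\min(d,1)/2$.

Fix an integer $k\ge12d/(\eta d')$, let $n$ be large, and put $q=\lfloor n/k\rfloor$. Cut the window into $k$ blocks of length $q$ and a remainder of fewer than $k\le\eta n/4$ times. Let $\Sigma_i\le q$ be the sum of $\xi_t^q-\E\xi_t$ over block $i$. The inequalities of Chebyshev and Markov give $\P(\Sigma_i>\eta q/4)\le Cq^{-d'}$.

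The sum of $|\xi_t-\xi_t^q|$ over the window exceeds $\eta n/4$ with probability $O(n^{-d})$. When it does not, the event in the statement forces $\sum_i\Sigma_i\ge\eta kq/2$. Then at least $\eta k/4$ blocks have $\Sigma_i>\eta q/4$, and at least $\eta k/12$ of these have indices in one class modulo $3$. Such blocks depend on parts of the environment at distance at least $q$. A union bound over the sets of indices bounds the probability by
\[
2^k\big[(Cq^{-d'})^{\eta k/12}+k\alpha^Y(q)\big]=O(n^{-d}).\qedhere
\]
\end{proof}

\end{document}
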